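# The Price of Classification Under Local Differential Privacy without Model Reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier trained on locally privatized records can be worse than random guessing on clean data. Qin and Bai (2026) detect this with additional queries and reverse the model. We ask whether a better mechanism could make reversal unnecessary, and at what cost. The *guaranteed accuracy* of a mechanism is the smallest clean accuracy, over all data distributions, of the Bayes classifier of its output. We study all locally private mechanisms that output a feature–label pair and treat the two labels symmetrically. At guaranteed accuracy $a\in(0,1/2]$, learning the best of $d$ coordinate classifiers to excess risk $1/d$ takes
$$\exp\{2d\,I(a/(1-a))+o(d)\}$$
reports, where $I$ is the Cramér rate function of a random sign. We prove both the lower and the upper bound. Ruling out reversal therefore raises the sample size from polynomial to $4^{d+o(d)}$. For superpolynomial but subexponential $n$, the best guaranteed accuracy compatible with learning from $n$ reports is $(1+o(1))\sqrt{(\log n)/d}$. For every finite class, we bound the sample size above and below by the size of a smallest convex codebook. On $m$ feature values, any fixed positive guarantee raises its order from $m^2$ to $m^3$.

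## 1. Introduction

Local differential privacy (LDP) lets a server learn from clients who do not trust it, because each client randomizes its record before sending it.

**Definition 1** ($\varepsilon$-LDP; Kasiviswanathan et al., 2011). A mechanism $Q$ is $\varepsilon$-LDP if $Q(S\mid v)\le e^\varepsilon Q(S\mid v')$ for all records $v,v'$ and all output events $S$.

A convenient design makes each report look like a record, so that ordinary classification software can be run on the reports. Qin and Bai (2026) do this by adding Laplace noise to the features and applying randomized response to the label. They observe that the resulting dataset can be *negative*, meaning that it favors the wrong labels. Their remedy, *model reversal*, spends further clients on evaluating each classifier and flips those with accuracy below one half.

Negativity can persist with unlimited data, since the Bayes classifier of the privatized distribution may itself be wrong on almost all clean records. Privacy alone does not force this. On a finite space, randomized response applied to the whole record preserves the Bayes classifier, although it is very inefficient. This raises our question:

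> Can a mechanism be efficient to learn from and also guarantee that its output never needs reversing?

In high dimension the answer is no, even if we only ask for 1% accuracy. Our contributions are as follows.

1. **An Exact Exponent.** We determine the exponential cost of every guaranteed accuracy $a\in(0,1/2]$ (Theorem 4 and Corollary 6). The lower bound covers every learner, including those that know the mechanism and correct for it. The feature noise need not be additive, symmetric or smooth.

2. **A Matching Mechanism.** A codebook mechanism attains this exponent. A variant perturbs features and labels separately, as Qin and Bai do, and asymptotically loses at most a factor of two in $a$ (Theorem 5).

3. **General Classes.** On a finite space, every mechanism that guarantees positive accuracy and permits learning yields a small codebook (Theorem 7). For categorical features, randomized response is order-optimal at any fixed guarantee (Theorem 8).

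Section 2 reviews related work. Section 3 defines guaranteed accuracy and the mechanism. Section 4 states the main bounds, Section 5 treats categorical features, and Section 6 concludes. All proofs are in Appendix A.

## 2. Related work

**Learning from Perturbed Records.** Qin and Bai (2026) bound the clean excess risk by discrepancies between the clean and privatized distributions. Dufraiche et al. (2026) describe and correct the bias caused by Gaussian feature noise and randomized labels. Pal and Sulam (2023) study the clean risk of classifiers trained with added noise. These works analyze given families of noise, whereas we optimize over mechanisms. Releasing randomized records in their original format is also the principle of post-randomization (Gouweleeuw et al., 1998).

**Sample Complexity Under LDP.** Duchi et al. (2018) give minimax rates for many estimation problems. Kairouz et al. (2016) show that randomized response is suboptimal on large alphabets at high privacy. Edmonds et al. (2022) characterize noninteractive agnostic learning through an approximate factorization norm. Dagan and Feldman (2020) prove exponential lower bounds for noninteractive learning of linear models. Our exponential bound concerns a class of only $2d$ classifiers, which is easy to learn without interaction, so the cost comes from the accuracy guarantee.

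**Sign Reversal and Maximum Principles.** Gale and Nikaido (1965) characterize the matrices that reverse the sign of no nonzero vector. Guaranteed accuracy is a quantitative relative of that property. The $\ell^1$ bound that we derive from it resembles the Lebesgue constant condition of Song et al. (2013). They verify their condition for the univariate Laplace kernel, and Lin et al. (2021) show that it fails for the multivariate one. Our Lemmas 9 and 10 adapt the sweeping of measures from potential theory. Lemma 11 uses the known duality between two-point testing and linear estimation (Donoho and Liu, 1991; Polyanskiy and Wu, 2019).

**Convex Codebooks.** The scale $\sqrt{(\log M)/d}$ is classical for polytopes with $M$ vertices (Bárány and Füredi, 1988), and the function $I$ governs random polytopes in the cube (Dyer et al., 1992). We build codebooks by hitting half-spaces, as in Naszódi (2019). Gandikota et al. (2021) use convex hulls of codebooks for private quantization. What is new here is that excluding reversal forces this structure.

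## 3. Reversal-Resistant Mechanisms under LDP

### 3.1 Data and Notation

A record is $(Z,Y)\sim P$ on $\mathcal Z\times\{-1,1\}$, with $\eta(z)=\mathbb P(Y=1\mid Z=z)$. Define the signed measure
$$\mu_P=(2\eta-1)P_Z .$$
We write $\|\mu\|$ for the total variation norm and $\mu(h)=\int h\,d\mu$. A classifier $h$ has accuracy $\frac12+\frac12\mu_P(h)$. Every signed measure with $\|\mu\|\le1$ equals $\mu_P$ for some $P$.

Each client independently applies the same mechanism $Q$ and reports $(X,U)\in\mathcal Z\times\{-1,1\}$. We require **label symmetry**: flipping the input label flips the reported label and otherwise leaves the law of the report unchanged.

Throughout, a *mechanism* is a label-symmetric $\varepsilon$-LDP channel given by a jointly measurable density
$$q(x,u\mid z,y)=\tfrac12\{\bar q(x,z)+uy\,k(x,z)\}\in[\tfrac12,\tfrac12e^\varepsilon] \tag{1}$$
with respect to a measure $\pi(dx)$ and counting measure in $u$.

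Equation (1) is a normalization. On a finite space, let $\pi\{x\}$ be twice the smallest probability of reporting $(x,1)$, and set $\bar q(x,\cdot)=1$ and $k(x,\cdot)=0$ if $\pi\{x\}=0$. For continuous densities, use twice their lower envelope. It follows from (1) that
$$\pi(\mathcal Z)\le1,\qquad \bar q\ge1,\qquad |k|\le\gamma:=\tfrac12(e^\varepsilon-1). \tag{2}$$

A mechanism is **separate** if it perturbs $Z$ through an arbitrary channel and independently applies randomized response to $Y$. The mechanism of Qin and Bai is separate, with $\mathcal Z=\mathbb R^d$ and inputs clipped to $[-1,1]^d$.

### 3.2 Measure of Reversal

Let $K\mu(x)=\int k(x,z)\,\mu(dz)$. By (1), the regression function $\eta^{(\varepsilon)}$ of the reports exceeds $1/2$ exactly where $K\mu_P>0$. The privatized Bayes classifier is therefore $\operatorname{sign}K\mu_P$. We set $\operatorname{sign}0=0$, which amounts to breaking ties with a fair coin.

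**Definition 2.** The *guaranteed accuracy* of $Q$ is
$$A(Q)=\inf_P\Big\{\tfrac12+\tfrac12\mu_P(\operatorname{sign}K\mu_P)\Big\}\in[0,\tfrac12].$$

Thus $A(Q)=1/2$ exactly when reversal never improves the privatized Bayes classifier.

This quantity is closely tied to the utility of Qin and Bai,
$$g^{(\varepsilon)}=\tfrac12+2(\eta-\tfrac12)(\eta^{(\varepsilon)}-\tfrac12).$$
For deterministic labels, the accuracy in Definition 2 is $P_Z(g^{(\varepsilon)}>\frac12)+\frac12P_Z(g^{(\varepsilon)}=\frac12)$. When $A(Q)<1/2$, deterministic labels suffice in the infimum, because rescaling $\mu_P$ to norm one can only lower an accuracy below $1/2$.

**Proposition 3.**

(i) Let $\mathcal Z$ be finite and let the matrix $k$ have an inverse $L$. Then $A(Q)=1/2$ if and only if $L_{jj}\ge\sum_{i\ne j}|L_{ij}|$ for every $j$.

(ii) Suppose that $Q$ adds independent Laplace noise of scale $2d/\varepsilon_z$ to each coordinate of $z\in[-1,1]^d$ and applies randomized response to the label. Then
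$$A(Q)\le(1+e^{-\varepsilon_z/d})^{-d}\le e^{\varepsilon_z/2}\,2^{-d}.$$

The standard mechanism can therefore be wrong on all but an exponentially small part of the population.

### 3.3 Measure of Efficiency

Let $\mathcal H$ be a class of $\{-1,1\}$-valued classifiers that is closed under negation, and let $\alpha\in(0,1/2)$. We say that $Q$ *learns $\mathcal H$ from $n$ reports* if some procedure outputs a classifier $\hat h$ such that, for every $P$,
$$\mathbb E\,P\{\hat h(Z)\ne Y\}\le\inf_{h\in\mathcal H}P\{h(Z)\ne Y\}+\alpha .$$
The procedure may depend on $Q$, and $\hat h$ need not belong to $\mathcal H$.

Let $n^*(a)$ be the smallest $n\ge1$ for which some mechanism with $A(Q)\ge a$ learns $\mathcal H$ from $n$ reports. For $a\in(0,1/2]$, put
$$\Lambda=(1-a)/a\ge1 .$$

### 3.4 The Codebook Mechanism

Let $\mathcal Z$ be finite. A nonempty set $C\subseteq\mathcal Z$ is an *$(a,\beta)$-codebook* if every $z\in\mathcal Z$ has real weights $w_z$ on $C$ with
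$$\|w_z\|_1\le\Lambda,\qquad \max_{h\in\mathcal H}\Big|h(z)-\sum_{x\in C}w_z(x)h(x)\Big|\le\beta .$$
Let $V(a,\beta)$ be the smallest size of such a set.

Given a codebook of size $M$, define $\rho=\frac12\mathrm{Unif}(C)+\frac12\mathrm{Unif}(\mathcal Z)$ and
$$B(x,z)=\begin{cases}1,&x=z\in C,\\ M/|\mathcal Z|,&x=z\notin C,\\ w_z(x),&x\in C,\ z\notin C,\\0,&\text{otherwise.}\end{cases} \tag{3}$$

**Algorithm 1: Classification with a Codebook**

1. Set $\theta=(e^\varepsilon-1)/(4M+e^\varepsilon)$.
2. A client holding $(z,y)$ reports $(x,\,y\operatorname{sign}B(x,z))$ with probability $\theta a|B(x,z)|$, for each $x$.
3. With the remaining probability, the client reports $X\sim\rho$ and an independent fair label.
4. The server returns a maximizer over $h\in\mathcal H$ of $\sum_jU_jh(X_j)\mathbf 1\{X_j\in C\}$.

The reports inside $C$ carry the information used for learning. The small diagonal entries outside $C$ make the privatized Bayes classifier agree with the clean one there. A unit of mass outside $C$ can then overturn at most $\Lambda$ units inside $C$.

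## 4. Theoretical Guarantees under LDP

Let $d\ge2$, and let $\mathcal Z$ be $\{-1,1\}^d$, $[-1,1]^d$ or $\mathbb R^d$. Put $h_i(z)=1$ if $z_i\ge0$, and $h_i(z)=-1$ otherwise. The *coordinate classifiers* are $\mathcal H_d=\{\pm h_1,\dots,\pm h_d\}$. Define
$$I(\delta)=\tfrac{1+\delta}2\log(1+\delta)+\tfrac{1-\delta}2\log(1-\delta),\qquad \delta_\alpha=\frac{1-2\alpha}{1+2\alpha}\cdot\frac a{1-a},$$
so that $\delta_0=a/(1-a)=1/\Lambda$.

**Theorem 4.** For $\mathcal H_d$ and all $\varepsilon>0$, $a\in(0,1/2]$ and $\alpha\in(0,1/2)$,
$$\frac{a^2(1-2\alpha)^2}{11d^3}\left(\frac{e^{dI(\delta_\alpha)}}{e^\varepsilon-1}\right)^2\le n^*(a)\le\left\lceil\frac{8\log(2d)}{a^2\alpha^2}\left(1+\frac{20d^5e^{dI(\delta_0)}}{e^\varepsilon-1}\right)^2\right\rceil .$$

The lower bound also holds for every class containing $\mathcal H_d$, such as the linear classifiers. For fixed $\varepsilon$, it is exponential in $d$ for every fixed $a>0$ and $\alpha<1/2$. The two bounds depend on $\varepsilon$ through the same factor $e^\varepsilon-1$, so a privacy budget of order $o(d)$ cannot remove the exponential cost.

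Algorithm 1 perturbs features and labels jointly. The next result shows that separate perturbation loses little.

**Theorem 5.** For every $a\in(0,1/2]$, there is a separate mechanism with $A(Q)\ge(1-1/d)\,a/2$ that learns $\mathcal H_d$ from
$$O\!\left(\frac{d^{12}\log(2d)}{a^2\alpha^2\tanh^4(\varepsilon/4)}\,e^{2dI(\delta_0)}\right)$$
reports. The implied constant is absolute.

**Corollary 6.** Fix $\varepsilon>0$.

(i) For fixed $a\in(0,1/2]$ and $\alpha=1/d$,
$$\lim_{d\to\infty}\frac1d\log n^*(a)=2I\!\left(\frac a{1-a}\right).$$

(ii) For fixed $\alpha<1/2$, every mechanism that learns $\mathcal H_d$ from $n$ reports satisfies
$$A(Q)\le C_{\alpha,\varepsilon}\sqrt{\log(nd)/d}.$$

(iii) Let $\alpha=1/d$, $\log d=o(\log n)$ and $\log n=o(d)$. The supremum of $A(Q)$ over mechanisms that learn $\mathcal H_d$ from $n$ reports is
$$(1+o(1))\sqrt{(\log n)/d}.$$
Over separate mechanisms, it is between $\frac12-o(1)$ and $1+o(1)$ times $\sqrt{(\log n)/d}$.

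At $a=1/2$, part (i) gives $4^{d+o(d)}$, which is the cost of randomized response on all $2^{d+1}$ binary records. Part (ii) shows that the problem addressed by model reversal cannot be designed away within this class of mechanisms. Whenever the coordinate classifiers can be learned from subexponentially many reports, some distribution with deterministic labels makes the privatized Bayes classifier err with probability $1-o(1)$.

Codebooks also govern the problem for other classes.

**Theorem 7.** Let $\mathcal Z$ be finite, and let $\mathcal H$ be any nonempty class closed under negation. For an absolute constant $c>0$,
$$\frac{c\,(a\alpha)^4\{V(a,4\alpha/a)-1\}}{(e^\varepsilon-1)^2\log(|\mathcal Z||\mathcal H|)}\le n^*(a)\le\left\lceil\frac{8\log|\mathcal H|}{a^2\alpha^2}\left(1+\frac{5V(a,\alpha/2)}{e^\varepsilon-1}\right)^2\right\rceil .$$
The upper bound is attained by Algorithm 1.

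Up to the displayed factors and the change in tolerance, the sample size lies between the codebook size and its square.

**Scope.** The lower bounds concern one label-symmetric mechanism whose reports are all admissible records. They do not apply if clients can send other messages, such as the evaluation bits of Qin and Bai. Label symmetry excludes a disguised version of such a message: a client could privately encode $yz$ in the reported feature and attach a fair label, without affecting the privatized Bayes classifier. Also, $A(Q)$ is a population quantity. Algorithm 1 shows that the lower bound is sharp, but its signal outside the codebook is very weak.

## 5. Categorical Data Classification under LDP

Let $\mathcal Z=\{1,\dots,m\}$ with $m\ge2$, and let $\mathcal H$ contain all classifiers.

**Theorem 8.** Let $\varepsilon\le1$, $a\in(0,1/2]$ and $\alpha\le a/4$. For absolute constants $c,C>0$,
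$$c\,a^4\frac{m^3}{\varepsilon^2\alpha^2}\le n^*(a)\le C\frac{m^3}{\varepsilon^2\alpha^2}.$$
Randomized response on the whole record attains the upper bound and has $A(Q)=1/2$. Without a constraint on $A(Q)$, $Cm^2/(\varepsilon^2\alpha^2)$ reports suffice.

The familiar factor $m$ lost by randomized response is thus shared by every mechanism with a fixed positive guaranteed accuracy.

## 6. Conclusion

We determined the exponential cost of preventing a privatized dataset from reversing its labels. In high dimension, every efficient label-symmetric release of records has a Bayes classifier that fails almost completely on some distribution. This gives a general reason to pair such releases with an evaluation step or an explicit correction for the noise.

Three gaps remain: the factor of two for separate mechanisms, the exact exponent at fixed excess risk $\alpha$, and the dependence on $a$ in Theorem 8.

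## Appendix A. Theoretical Analysis

Norms of functions are taken with respect to $\pi$. For densities $p,p'$, the squared Hellinger distance satisfies
$$H^2=\int(\sqrt p-\sqrt{p'})^2\le\int\frac{(p-p')^2}{p+p'},$$
and the total variation distance between their $n$-fold products is at most $\sqrt n\,H$.

On a finite space, call $x$ *correct* for $\mu$ if $\mu(x)K\mu(x)>0$. We use the following criterion.

> **(C)** Let $a\le1/2$. If the correct points have $|\mu|$-mass at least $a\|\mu\|$ for every $\mu$, then $A(Q)\ge a$.

Indeed, the accuracy is then at least $\frac12+\frac12(2a-1)\|\mu_P\|\ge a$.

### A.1 Auxiliary Lemmas

**Lemma 9 (Sweeping).** Suppose that $A(Q)\ge a>0$. Let $z\in\mathcal Z$ and $s>0$, and let $T\subseteq\mathcal Z$ be measurable. There is $f\in L^2(\pi)$, vanishing outside $T$, such that $\nu=\delta_z-sf\pi$ satisfies
$$K\nu=f\ \ \pi\text{-a.e. on }T,\qquad s\|f\|_1\le\Lambda,\qquad \|\nu\|\le1/a,\qquad |K\nu|\le\gamma/a .$$
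Here $\delta_z$ is the point mass at $z$.

*Proof.* The operator $K_Tf=K(f\pi)|_T$ on $L^2(\pi|_T)$ has a bounded kernel on a finite measure space, so it is compact. Suppose that
$$f+sK_Tf=b\,k(\cdot,z)\quad\text{on }T,\qquad b\in\{0,1\}. \tag{4}$$
Then $\nu=b\delta_z-sf\pi$ satisfies $K\nu=f$ almost everywhere on $T$.

Put $N=b+s\|f\|_1$, and suppose that $N>0$. Let $P$ give mass $b/N$ to the record $(z,1)$. Let its remaining mass have feature measure $s|f|\pi/N$ and label $-\operatorname{sign}f$. Then $\mu_P=\nu/N$, and almost every record in the second component is misclassified. Hence $a\le b/N$.

For $b=0$, this is a contradiction unless $f=0$. Thus $\mathrm{Id}+sK_T$ is injective, and by the Fredholm alternative (4) has a solution for $b=1$. That solution has $N\le1/a$, which gives both norm bounds. The bound on $K\nu$ follows from (2). ∎

**Lemma 10 (Maximum principle).** Suppose that $A(Q)\ge a>0$. Let $\psi\in L^1(\pi)$ and $F(z)=\int\psi(x)k(x,z)\,\pi(dx)$. For every $\tau\ge0$ and every $z$,
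$$|F(z)|\le\Lambda\tau+\frac\gamma a\int_{\{|F|>\tau\}}|\psi|\,d\pi .$$

*Proof.* Apply Lemma 9 with $T=\{|F|\le\tau\}$. Fubini's theorem gives $\nu(F)=\int\psi\,K\nu\,d\pi$, so
$$F(z)=s\int_TFf\,d\pi+\int_T\psi f\,d\pi+\int_{T^c}\psi\,K\nu\,d\pi .$$
The first and third terms are bounded by the two terms in the claim. As $s\to\infty$, we have $\|f\|_1\le\Lambda/s\to0$, while $|f|\le\gamma/a$ almost everywhere. The middle term therefore tends to zero. ∎

**Lemma 11 (Linearization).** Suppose that $Q$ learns $\mathcal H$ from $n$ reports. For each $h\in\mathcal H$, there is $\psi_h$ with $\|\psi_h\|_2\le\sqrt{2n}$ such that $F_h(z)=\int\psi_h(x)k(x,z)\,\pi(dx)$ satisfies
$$\sup_z|F_h(z)-h(z)|\le2\alpha .$$

*Proof.* Let $\|\mu\|=1$. Let $P_+$ and $P_-$ have feature law $|\mu|$ and signed measures $\mu$ and $-\mu$. At $(x,u)$, their report densities differ by $uK\mu(x)$ and have sum at least one. Hence $H^2\le2\|K\mu\|_2^2$.

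Compare the learner with $h$ under $P_+$ and with $-h$ under $P_-$. Adding the two excess risks gives
$$2\alpha\ge\mu(h)-\tfrac12\{\mathbb E_+\mu(\hat h)-\mathbb E_-\mu(\hat h)\}\ge\mu(h)-\sqrt{2n}\,\|K\mu\|_2 .$$
By homogeneity, every finite signed measure satisfies
$$|\mu(h)|\le2\alpha\|\mu\|+\sqrt{2n}\,\|K\mu\|_2 .$$

The Hahn–Banach theorem extends $(\mu,K\mu)\mapsto\mu(h)$ to a linear functional $\ell$ on all pairs $(\mu,f)$ with $f\in L^2(\pi)$, such that
$$|\ell(\mu,f)|\le2\alpha\|\mu\|+\sqrt{2n}\,\|f\|_2 .$$
Let $\psi_h$ represent $\ell(0,\cdot)$. Then $h(z)-F_h(z)=\ell(\delta_z,0)$, which has absolute value at most $2\alpha$. ∎

**Lemma 12 (Codebooks in the cube).** For $d\ge2$ and $\delta\in(0,1]$, some $C\subseteq\{-1,1\}^d$ with $|C|\le4d^5e^{dI(\delta)}$ has convex hull containing $[-\delta,\delta]^d$.

*Proof.* Let $v$ be uniform on $\{-1,1\}^d$, and put $p=\mathbb P(\sum_iv_i\ge\delta d)$ and $r=\lfloor(1+\delta)d/2\rfloor$. Then
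$$2^{-d}\binom dr\ge\frac{e^{-dI(\delta)}}{d+1}.$$
For $r\ge d/2$, this follows from the usual entropy bound on binomial coefficients. For $r<d/2$, the coefficient is a largest one. Rounding up instead of down costs at most a factor $d$, so $p\ge e^{-dI(\delta)}/(2d^2)$.

For $\xi\in\mathbb R^d$, let $S_\xi=\{v:\langle\xi,v\rangle\ge\delta\|\xi\|_1\}$. We claim that $\mathbb P(S_\xi)\ge p/d$. By symmetry, assume that $\xi\ge0$. The average of $\langle\xi,\cdot\rangle$ over the $d$ cyclic shifts of $v$ is $\|\xi\|_1\sum_iv_i/d$. If $\sum_iv_i\ge\delta d$, some shift therefore lies in $S_\xi$. A union bound over the shifts proves the claim.

For $d\ge2$, affine half-spaces cut out at most $2\sum_{i\le d}\binom{2^d-1}i\le2^{d^2}$ subsets of the cube (Cover, 1965). A sample of $\lceil d^3/p\rceil$ uniform vertices thus misses some $S_\xi$ with probability at most $2^{d^2}e^{-d^2}<1$. Let $C$ be a sample meeting every $S_\xi$. Its support function is at least $\delta\|\xi\|_1$, which gives the inclusion. ∎

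### A.2 Proofs of the Main Results

**Proof of Proposition 3.** (i) Write $\mu=Lf$, so that $K\mu=f$. Then
$$\mu(\operatorname{sign}f)=\sum_jf_j\sum_iL_{ij}\operatorname{sign}f_i\ge\sum_j|f_j|\Big(L_{jj}-\sum_{i\ne j}|L_{ij}|\Big),$$
which proves sufficiency. For necessity, take $f_j=1$ and $f_i=-t\operatorname{sign}L_{ij}$ for $i\ne j$. As $t\downarrow0$, the left side tends to $L_{jj}-\sum_{i\ne j}|L_{ij}|$.

(ii) Put $r=e^{-\varepsilon_z/d}$. On the vertices, $k(x,z)$ equals $r^{D(x,z)}$ up to a positive factor depending only on $x$, where $D$ is Hamming distance. We may ignore that factor.

Fix a vertex $z_0$, and let $\mu_0(z)=(-r)^{D(z,z_0)}$ and $\chi=\operatorname{sign}\mu_0$. Factoring over coordinates shows that $K\mu_0$ vanishes at every vertex other than $z_0$, and that $K\chi=(1-r)^d\chi$ on the vertices. For small $t>0$, the measure $\mu_0-t\chi$ has sign $\chi$, while its image has sign $-\chi$ at every vertex other than $z_0$. Normalize this measure and let $t\downarrow0$ to get $A(Q)\le(1+r)^{-d}$. Finally, $1+r\ge2\sqrt r$. ∎

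**Proof of Theorem 4.** *Lower bound.* Suppose that $A(Q)\ge a$ and that $Q$ learns $\mathcal H_d$ from $n$ reports. Let $\psi_i$ and $F_i$ be given by Lemma 11 for $h_i$. For $v\in\{-1,1\}^d\subseteq\mathcal Z$, define
$$F_v=\frac1d\sum_iv_iF_i,\qquad \bar\psi=\frac1d\sum_i|\psi_i| .$$
Then $F_v(v)\ge1-2\alpha$. Since $\pi(\mathcal Z)\le1$, we also have $\|\bar\psi\|_1\le\sqrt{2n}$.

Put $\delta'=(1-1/d)\delta_\alpha$ and $\tau=(1+2\alpha)\delta'$, so that $\Lambda\tau=(1-1/d)(1-2\alpha)$. Lemma 10, applied to $F_v$ at the point $v$, gives
$$\frac{1-2\alpha}d\le\frac\gamma a\int\bar\psi(x)\,\mathbf 1\{|F_v(x)|>\tau\}\,\pi(dx). \tag{5}$$

Now take $v$ uniform. For fixed $x$, the bounds $|F_i(x)|\le1+2\alpha$ give
$$\mathbb E_v\exp\{t\,d\,F_v(x)/(1+2\alpha)\}\le(\cosh t)^d .$$
By Chernoff's bound, $\mathbb P_v(|F_v(x)|>\tau)\le2e^{-dI(\delta')}$. Averaging (5) over $v$ yields
$$\frac{1-2\alpha}d\le\frac{e^\varepsilon-1}a\sqrt{2n}\;e^{-dI(\delta')} .$$

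The function $I$ is convex and increasing on $[0,1]$, so
$$I(\delta_\alpha)-I(\delta')\le I(1)-I(1-1/d)\le\frac{\log(2ed)}{2d}.$$
Thus $e^{-dI(\delta')}\le\sqrt{2ed}\,e^{-dI(\delta_\alpha)}$. Rearranging and using $4e<11$ proves the lower bound.

*Upper bound.* On $\{-1,1\}^d$, Lemma 12 with $\delta=1/\Lambda$ gives $V(a,0)\le4d^5e^{dI(\delta_0)}$. Apply the upper bound of Theorem 7, which is proved below independently.

On the other two spaces, apply this mechanism to the sign pattern $(h_i(z))_i$. Then replace the reported pattern by a draw from a fixed law with full support on the corresponding orthant. Privacy is preserved by post-processing. The learner and the privatized Bayes classifier depend only on sign patterns, so both guarantees are unchanged. ∎

**Proof of Theorem 5.** By the reduction just given, it suffices to treat $\mathcal Z=\{-1,1\}^d$. Symmetrize the set from Lemma 12, so that $C=-C$ and $M=|C|\le8d^5e^{dI(\delta_0)}$. Since $-z/\Lambda\in\operatorname{conv}C$, we can write
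$$z=\sum_{x\in C}w_z(x)\,x\qquad\text{with } w_z\le0 \text{ and } \|w_z\|_1=\Lambda .$$
Use these nonpositive weights in (3). Put $\kappa=\tanh(\varepsilon/4)$ and $\theta=a\kappa/(3Md)$, and define the feature channel
$$R(x\mid z)=\theta B(x,z)+\rho(x)\phi(z),\qquad \phi(z)=1-\theta\sum_xB(x,z)\in[1-\theta,\,1+\theta\Lambda].$$

*Privacy.* Each $R(\cdot\mid z)$ sums to one. Since $|B(x,z)|\le2M\Lambda\rho(x)$, we have $|R(x\mid z)/\rho(x)-1|\le3M\Lambda\theta\le\kappa$. Hence $R$ is positive and $\varepsilon/2$-LDP. Spend the remaining $\varepsilon/2$ on randomized response for the label.

*Accuracy.* The function $K\mu$ has the sign of $\theta B\mu+\rho\,\mu(\phi)$. Replacing $\mu$ by $-\mu$ if necessary, assume that $\mu(\phi)\ge0$. Let $G$ be the $|\mu|$-mass of the correct points.

Every $x\notin C$ with $\mu(x)>0$ is correct. If $x\in C$ has $\mu(x)>0$ and is not correct, then
$$\mu(x)\le\sum_{z\notin C}|w_z(x)|\,\mu^+(z).$$
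Summing gives $\|\mu^+\|\le(1+\Lambda)G=G/a$. Moreover, $\mu(\phi)\ge0$ and $\theta(1+\Lambda)\le1/d$ imply
$$\|\mu^-\|\le\frac{1+\theta\Lambda}{1-\theta}\|\mu^+\|\le\frac d{d-1}\|\mu^+\| .$$
Thus $G\ge(1-1/d)(a/2)\|\mu\|$, and (C) applies.

*Learning.* Since $C=-C$, the statistic $UX_i\mathbf 1\{X\in C\}/(\theta\kappa)$ is unbiased for $\mu_P(h_i)$. It is bounded by $1/(\theta\kappa)$. By Hoeffding's maximal inequality, maximizing the estimated correlation gives expected excess risk at most $(\theta\kappa)^{-1}\sqrt{2\log(2d)/n}$. This yields the stated sample size. ∎

**Proof of Corollary 6.** Part (i) follows from Theorem 4 and the continuity of $I$ on $[0,1]$.

For the upper bounds in (ii) and (iii), put $a=A(Q)$. We may assume that $a\ge1/d$. Since $2I(\delta)\ge\delta^2$, Theorem 4 gives
$$\Big(\frac{1-2\alpha}{1+2\alpha}\Big)^2a^2d\le\log\frac{11nd^5(e^\varepsilon-1)^2}{(1-2\alpha)^2},$$
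which implies both.

For attainability in (iii), fix $t\in(0,1)$ and take $a=(1-t)\sqrt{(\log n)/d}$. Then $2dI(\delta_0)=\{(1-t)^2+o(1)\}\log n$, and all other factors in the upper bounds of Theorems 4 and 5 are $n^{o(1)}$. Hence $n$ reports suffice for large $d$. Let $t\downarrow0$. ∎

**Proof of Theorem 7.** *Upper bound.* Run Algorithm 1 with a smallest $(a,\alpha/2)$-codebook. We have
$$a\sum_x|B(x,z)|\le1,\qquad a|B(x,z)|\le2M\rho(x).$$
The mechanism is therefore well defined, and it is label-symmetric. Every report $(x,u)$ has probability between $(1-\theta)\rho(x)/2$ and $(1+4M\theta)\rho(x)/2$. The ratio of these bounds is $e^\varepsilon$.

The function $K\mu$ has the sign of $B\mu$, so every point outside $C$ with nonzero mass is correct. If $x\in C$ is not correct, then
$$|\mu(x)|\le\sum_{z\notin C}|w_z(x)|\,|\mu(z)| .$$
These points have total mass at most $\Lambda|\mu|(C^c)$. Criterion (C) gives $A(Q)\ge1/(1+\Lambda)=a$.

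The statistic $Uh(X)\mathbf 1\{X\in C\}/(a\theta)$ estimates $\mu_P(h)$ with bias at most $\alpha/2$, and it is bounded by $1/(a\theta)$. The excess risk of the maximizer is at most the largest estimation error over $\mathcal H$. By Hoeffding's maximal inequality, its expectation is at most
$$\frac\alpha2+\frac1{a\theta}\sqrt{\frac{2\log|\mathcal H|}n}.$$
The bound follows from $1/\theta\le1+5M/(e^\varepsilon-1)$.

*Lower bound.* Suppose that $A(Q)\ge a$ and that $Q$ learns $\mathcal H$ from $n$ reports. For each $z$, apply Lemma 9 with $T=\mathcal Z$ and $s=2n\gamma/(a\alpha)^2$, obtaining $f_z$ and $\nu_z$. Then
$$\|f_z\|_2^2\le\frac\gamma a\cdot\frac\Lambda s\le\frac{\alpha^2}{2n}.$$
Lemma 11 gives $|\nu_z(F_h)|=|\int\psi_hf_z\,d\pi|\le\alpha$. Since $\|\nu_z\|\le1/a$,
$$\Big|h(z)-s\int hf_z\,d\pi\Big|\le\alpha+\frac{2\alpha}a. \tag{6}$$

Draw $X_1,\dots,X_M$ independently from $\pi/\pi(\mathcal Z)$, and set
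$$w_z=\frac{s\,\pi(\mathcal Z)}M\sum_jf_z(X_j)\,\delta_{X_j}.$$
The variables $s\pi(\mathcal Z)f_z(X_j)$ are bounded by $D=s\gamma/a$ and have second moment at most $D/a$. Take
$$M=\lceil C_0D\log(|\mathcal Z||\mathcal H|)/(a\alpha^2)\rceil$$
for a large absolute constant $C_0$. By Bernstein's inequality and a union bound, with positive probability
$$\|w_z\|_1\le\Lambda+\alpha,\qquad \Big|w_z(h)-s\int hf_z\,d\pi\Big|\le\alpha\qquad\text{for all } z \text{ and } h .$$
Shrinking each $w_z$ to norm at most $\Lambda$ adds error at most $\alpha$. Together with (6), the total error is at most $3\alpha+2\alpha/a\le4\alpha/a$. Hence $V(a,4\alpha/a)\le M$. Substituting $D=2n\gamma^2/(a^3\alpha^2)$ completes the proof. ∎

**Proof of Theorem 8.** *Lower bound.* We use Assouad's method. The set $J=\{j:\pi\{j\}\le2/m\}$ has at least $m/2$ elements. For $j\in J$, apply Lemma 9 with $z=j$ and $T=\mathcal Z\setminus\{j\}$, and let $s\to\infty$ along a convergent subsequence. The limit $\nu_j$ satisfies
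$$\nu_j(j)=1,\qquad\|\nu_j\|\le1/a,\qquad|K\nu_j|\le\gamma/a,\qquad K\nu_j=0\ \ \pi\text{-a.e. off }j .$$

Put $b=4\alpha\le a$. For uniform $\sigma\in\{-1,1\}^J$, let
$$\mu_\sigma=\frac b{|J|}\sum_{j\in J}\sigma_j\nu_j .$$
Choose one feature law that dominates $(b/|J|)\sum_j|\nu_j|$ pointwise, and let $P_\sigma$ have this feature law and signed measure $\mu_\sigma$.

Flipping $\sigma_j$ changes the report density only at $x=j$, and by at most $b\gamma/(a|J|)$ for each label. Hence $H^2\le16b^2\gamma^2/(a^2m^3)$. The laws of $n$ reports are within total variation distance
$$\Delta=\frac{4b\gamma\sqrt n}{a\,m^{3/2}} .$$
Since $|\nu_j(\hat h)|\le1/a$, it follows that $\mathbb E\,\mu_\sigma(\hat h)\le b\Delta/a$. On the other hand,
$$\mathbb E\|\mu_\sigma\|\ge\sum_{j\in J}\mathbb E\,\sigma_j\mu_\sigma(j)=b .$$
The excess risk is $\frac12\{\|\mu_\sigma\|-\mu_\sigma(\hat h)\}$, so $\alpha\ge2\alpha(1-\Delta/a)$. This forces $\Delta\ge a/2$, which means
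$$n\ge\frac{a^4m^3}{256\,\alpha^2(e^\varepsilon-1)^2}.$$

*Upper bounds.* With $C=\mathcal Z$ and $a=1/2$, Algorithm 1 is randomized response on the whole record. The analysis in the proof of Theorem 7, with $M=m$ and $\log|\mathcal H|=m\log2$, gives the cubic bound.

For the quadratic bound we use a standard one-bit transform, as in Bassily et al. (2017). Let
$$W(x,z)=\{\cos(2\pi xz/m)+\sin(2\pi xz/m)\}/\sqrt2,$$
where $\pi$ now denotes the usual constant. Then $|W|\le1$ and $W^\top W=(m/2)\,\mathrm{Id}$. Put $\kappa=\tanh(\varepsilon/2)$. Report a uniform $X$ and a sign $U$ with conditional mean $\kappa yW(X,z)$. This mechanism is label-symmetric and $\varepsilon$-LDP.

The statistic $2UW(X,j)/\kappa$ is unbiased for $\mu_P(j)$ and has second moment $2/\kappa^2$. Classify each $j$ by the sign of its sample mean $\hat\mu(j)$. The excess risk is at most $\sum_j|\hat\mu(j)-\mu_P(j)|$, whose expectation is at most $m\sqrt2/(\kappa\sqrt n)$. ∎
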